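\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ts}{\theta^\star}
\newcommand{\av}[1]{\langle #1\rangle_T}

\title{A short proof that averaged Langevin dynamics\\ recovers a planted direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{WDL} showed that time averages of spherical Langevin dynamics recover the planted direction in tensor PCA and in single-index models from $n\gtrsim d^{\lceil k/2\rceil}$ samples, where $k$ is the information exponent. Their proof, and a later one for tensor PCA by \citet{DS2}, compare the dynamics with Brownian motion through a Poisson equation and a curvature bound. We give a shorter proof that uses none of these tools. At this sample size the empirical loss is almost constant in $L^4$ of the sphere, so the Gibbs density can be replaced by its first-order Taylor expansion. The Poincar\'e and Bernstein inequalities do the rest. One argument treats both models and both parities of $k$, and it allows a larger inverse temperature and a shorter running time. We also show that one case of the original statement needs a correction: for $k=2$ with Gaussian label noise, the algorithm needs order $d\sqrt{\log d}$ samples, and this many suffice.
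\end{abstract}

\section{Introduction}

Tensor PCA \citep{MR} and Gaussian single-index models are standard test cases for gradient methods on non-convex losses. Both ask for a hidden direction $\ts\in S^{d-1}$, and in both the population loss is flat to some order $k$, the information exponent, at the equator. For $k\ge3$, online SGD needs about $d^{k-1}$ samples to leave the equator \citep{BGJ21}, and the same scale appears for Langevin dynamics \citep{BGJ20}. Partial traces \citep{HSSS} and smoothing of the loss \citep{ADGM,BCR,DNGL} bring this down to about $d^{k/2}$. \citet{JKMS} explain the gain by showing that these methods use the spherical harmonics of degrees one and two.

\citet{WDL} found that Langevin dynamics on the unsmoothed loss already carries this information in its time averages. They couple the dynamics to a Brownian motion and bound the distance between the two paths by chaining. Brownian averages are then controlled by a Poisson equation and the curvature of the sphere. The limiting estimator is analyzed four times, once for each model and parity.

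Two later works concern tensor PCA. \citet{DS2} describe the first-order expansion of the Gibbs measure as a heuristic. Their proof bypasses that measure and instead uses the Green operator of Brownian motion and the Bakry--\'Emery criterion. \citet{Kh} treats odd orders at much lower temperatures by coupling to a trajectory with the signal removed. Both papers also analyze a second phase of the dynamics, which we do not consider.

In this paper we turn the Gibbs expansion itself into the proof. The apparent obstacle is that its linear term is polynomially small in $d$, while the loss varies by order one over the sphere. However, the remainder depends only on the $L^4$ norm of the centered loss under the uniform measure. By Fubini's theorem, that norm is controlled by the loss at one fixed point, which is an average of $n$ independent scalars.

\begin{theorem}[Main theorem, informal]
With $n\gtrsim d^{\lceil k/2\rceil}$ samples, time-averaged Langevin dynamics recovers $\ts$ in tensor PCA and in single-index models. The one exception is a single-index model with $k=2$ and unbounded label noise. For Gaussian noise, the sample complexity in that case is $d\sqrt{\log d}$.
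\end{theorem}

\section{Setup and Main Contributions}

\subsection{Notation}
Let $\mu$ be the uniform law on $S^{d-1}$. We write $\mu(g)=\int g\,d\mu$, and $\|g\|_p$ for the $L^p(\mu)$ norm. The symbols $\nabla$ and $\Delta_S$ denote the spherical gradient and Laplacian, and $P_z^\perp=I-zz^\top$. Put $A[v]=A\cdot v$ for a vector $A$ and $A[v]=v^\top Av$ for a symmetric matrix $A$. In both cases $\|A\|=\sup_{\|v\|=1}|A[v]|$.

Constants, including those in $\lesssim$, may depend on $k$, the link function and the noise law. We take $d$ larger than such a constant. \emph{With high probability} means with probability at least $1-e^{-d^c}$ for a constant $c>0$.

\subsection{Setting}
In each model, $H$ is the negative of the empirical loss, up to an additive constant.

\subsubsection{Tensor PCA}
The observation is $Y=(\ts)^{\otimes k}+n^{-1/2}Z$, where $Z$ has independent $N(0,1)$ entries. We set
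\[
H(z)=\langle Y,z^{\otimes k}\rangle,\qquad \rho(t)=t^k .
\]

\subsubsection{Single-Index Models}
The observations are $n$ independent pairs with $x_i\sim N(0,I_d)$ and $y_i=\sigma(\ts\cdot x_i)+\xi_i$. The noise is centered, subgaussian and independent of $x_i$; \citet{WDL} take it to be $N(0,1)$. As in their paper, $\sigma,\sigma',\sigma''$ are bounded and the normalized Hermite coefficients $c_j$ of $\sigma$ satisfy $\sum_jc_j^2=1$. The information exponent is $k=\min\{j\ge1:c_j\ne0\}$. We set
\[
H(z)=\frac1n\sum_{i=1}^ny_i\,\sigma(z\cdot x_i),\qquad \rho(t)=\sum_{j\ge0}c_j^2t^j .
\]
Hermite orthogonality gives $\E[\sigma(z\cdot x)\sigma(z'\cdot x)]=\rho(z\cdot z')$ for unit vectors $z,z'$.

Thus in both models
\begin{equation}\label{eq:rho}
\E H(z)=\rho(\ts\cdot z),\qquad \rho(t)=a_0+\sum_{j\ge k}a_jt^j,\qquad a_j\ge0,\quad a_k>0,\quad\sum_ja_j=1 .
\end{equation}

\subsection{The Learning Algorithm}
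We study Algorithm 1 of \citet{WDL} without changes. Given $\epsilon,T>0$, draw $\theta_0\sim\mu$ and run
\begin{equation}\label{eq:sde}
d\theta_t=\Big(-\frac{d-1}2\theta_t+\epsilon\,b(\theta_t)\Big)dt+P_{\theta_t}^\perp dW_t,\qquad b=\nabla H .
\end{equation}
Write $\av g=\frac1T\int_0^Tg(\theta_t)\,dt$. For odd $k$, the output is the direction of $\hat\theta=\av z$. For even $k$, it is a top unit eigenvector $v_1$ of $\hat M=\av{zz^\top}$.

\subsection{Main Contributions}
\begin{itemize}
\item We analyze the dynamics with a spectral gap and the estimate $e^t=1+t+O(t^2)$. Recovery needs no coupling, chaining, Poisson equation, curvature bound or Lipschitz estimate for $b$.
\item We merge the four statistical calculations. A single number gives both the mean and the variance of the limiting estimator, in either model and for either parity.
\item The proof gives slightly more than the original. The admissible $\epsilon$ no longer shrinks as $k$ grows, and $T\gtrsim d^k/\epsilon^2$ suffices for even $k$ too.
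\end{itemize}

\section{Main Results}\label{sec:results}

The sample size and the running time enter through
\[
\delta=\sqrt{\frac{d^{\lceil k/2\rceil}}n},\qquad \eta=\sqrt{\frac{d^k}{\epsilon^2T}} .
\]

\begin{theorem}[Odd $k$]\label{thm:odd}
Let $\epsilon,\delta,\eta\le1$, and put $\beta=\epsilon d^{-1/4}$. In both models, with high probability,
\[
\Big\|\hat\theta-\frac{2\epsilon}{d-1}\mu(b)\Big\|\lesssim\epsilon d^{-(k+1)/2}(\eta+\beta),
\qquad
\Big\|\frac{\hat\theta}{\|\hat\theta\|}-\ts\Big\|\lesssim\delta+\eta+\beta .
\]
If $k=1$, the same bounds hold for $1<\epsilon\le d$, with $\beta=\delta+\sqrt{\epsilon/d}+d^{-1/4}$.
\end{theorem}

The proof also gives the warm start that \citet{WDL} pass to online SGD.

\begin{corollary}\label{cor:warm}
Let $k\ge3$ be odd, let $n\ge d^{k/2}$, and let $\epsilon$ and $\eta$ be smaller than a suitable constant. Then $\ts\cdot\hat\theta/\|\hat\theta\|\gtrsim d^{-1/4}$ with probability at least $1-e^{-c/\epsilon}-e^{-d^c}$.
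\end{corollary}

\begin{theorem}[Even $k$]\label{thm:even}
Let $\epsilon,\delta,\eta\le1$. Put $\beta=\epsilon$ if $k=2$ and $\beta=\epsilon d^{1/4}$ if $k\ge4$. With high probability,
\[
\Big\|\hat M-\frac Id-\frac\epsilon d\,\mu(zb^\top+bz^\top)\Big\|\lesssim\epsilon d^{-(k+2)/2}(\eta+\beta),
\qquad
\min_\pm\|v_1\pm\ts\|\lesssim\delta+\eta+\beta ,
\]
with one modification for single-index models with $k=2$. There, for any chosen $R\ge1$, the second bound has an extra term $R\delta^2$ and an extra failure probability $n\Prob(|\xi|>R)$.
\end{theorem}

\paragraph{Relation to the original statements.}
Theorems 2 and 3 of \citet{WDL} assume $n\gtrsim d^{\lceil k/2\rceil}/\Delta^2$ for an accuracy $\Delta$, together with
\[
\epsilon=o(d^{-(k-3)/2}),\ \ T\gtrsim d^k/\epsilon^2\quad(k\text{ odd}),
\qquad
\epsilon=o(d^{-(k-2)/2}),\ \ T\gtrsim d^{k+1}/\epsilon^2\quad(k\text{ even}).
\]
These ranges lie inside ours. They give $\delta\lesssim\Delta$ and $\beta=o(1)$, or $\beta\le\delta+o(1)$ when $k=1$. For even $k$ they give $\eta=o(1)$. For odd $k$ we read the constant in $T\gtrsim d^k/\epsilon^2$ as large in terms of $\Delta$. The original proof needs this too, since its error bound contains the same term $\eta$. We therefore obtain recovery to error $\Delta$.

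In the first bound of each theorem, the prefactor is the size of the signal, so $\eta+\beta$ is a relative error. For odd $k$ it is $\eta+O(\epsilon)$. For even $k$ the error is also $O(\epsilon)$ relative to the whole target, whose norm is at least $1/d$. Remark~\ref{rem:small} discusses these estimates at smaller sample sizes.

For $k=2$ and bounded noise, a constant $R$ removes the modification in Theorem~\ref{thm:even}. This is the situation treated by the original proof, which uses $|y_i|=O(1)$. For Gaussian noise, $R=2\sqrt{\log n}$ gives recovery with probability $1-o(1)$ once $n\gtrsim d/\Delta^2+d\sqrt{\log d}/\Delta$. The logarithm is necessary, so the original statement does not hold as written in this case.

\begin{proposition}\label{prop:two}
Consider a single-index model with $k=2$ and $N(0,1)$ noise. If $\epsilon,\eta\le1$ and $d\le n=o(d\sqrt{\log d})$, then $v_1\cdot\ts\to0$ in probability.
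\end{proposition}

\section{Overview of Proof Ideas}

To treat both parities at once, put
\[
\ell=1,\quad F(z)=z\quad(k\text{ odd}),\qquad\qquad \ell=2,\quad F(z)=zz^\top-I/d\quad(k\text{ even}).
\]
The output of the algorithm is a function of $\av F$. Let $\pi\propto e^{2\epsilon H}\mu$ be the Gibbs measure and let $S=\mu(HF)$. The proof consists of three approximations,
\[
\av F\ \approx\ \pi(F)\ \approx\ 2\epsilon S\ \approx\ 2\epsilon\lambda F(\ts),
\]
where $\lambda>0$ is a scalar. We state them here and prove them in the appendix.

\subsection{Ergodic Concentration}
When $\epsilon H$ has bounded oscillation, $\pi$ is within a constant factor of $\mu$, so it inherits a spectral gap of order $d$. This gives the first approximation.

\begin{lemma}\label{lem:erg}
Fix data for which $\|H-\mu(H)\|_\infty\lesssim1$. If $\epsilon\le1$ and $T\ge d^\ell$, then with probability $1-O(e^{-d})$,
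\[
\|\av F-\pi(F)\|\lesssim d^{-\ell/2}\,T^{-1/2}.
\]
\end{lemma}

\subsection{Linearizing the Gibbs Measure}
The second approximation follows from Taylor's formula and Cauchy--Schwarz.

\begin{lemma}\label{lem:taylor}
If $\|H-\mu(H)\|_\infty\lesssim1$ and $\epsilon\le1$, then
\[
\|\pi(F)-2\epsilon S\|\lesssim d^{-\ell/2}\,\epsilon^2V,\qquad\text{where } V=\|H-\mu(H)\|_4^2 .
\]
\end{lemma}

The signal will have size $\epsilon d^{-(k+\ell)/2}$, so we need $\epsilon V\ll d^{-k/2}$. At a typical point, the population loss differs from a constant by about $d^{-k/2}$, and the sampling error is about $n^{-1/2}$. Hence $V$ is about $d^{-k}+1/n$, which is small enough at the sample size we want.

\begin{lemma}[The loss is almost constant]\label{lem:flat}
Let $n\ge d$ and $u\ge4$. With probability $1-e^{-u}-O(e^{-d})$,
\[
\|H-\mu(H)\|_\infty\lesssim1\qquad\text{and}\qquad V\lesssim\min\{1/d,\ d^{-k}+u/n\}.
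\]
\end{lemma}

\subsection{Recovery of $\ts$}
The statistic $S$ is the degree-$\ell$ harmonic part of $H$, an estimator of the kind studied by \citet{JKMS}. The kernel $\rho(z\cdot z')$ governs both the mean of $H$ and its fluctuations. One eigenvalue $\lambda$ of this kernel therefore controls both the mean and the variance of $S$. For tensor PCA this appears in \citet[Section 2.2]{DS2}.

\begin{lemma}\label{lem:stat}
We have $\E S=\lambda F(\ts)$ with $\lambda\asymp d^{-(k+\ell)/2}$. If $n\ge\max\{d,d^{k/2}\}$, then with high probability
\[
\|S/\lambda-F(\ts)\|\lesssim\delta,\qquad\text{and for odd $k$,}\qquad|\ts\cdot S/\lambda-1|\lesssim\delta d^{-3/8}.
\]
For single-index models with $k=2$, the bound is $\delta+R\delta^2$ for any chosen $R\ge1$, with extra failure probability $n\Prob(|\xi|>R)$.
\end{lemma}

\section{Discussion}
Lemmas~\ref{lem:erg} and~\ref{lem:taylor} use the dynamics only through reversibility, the stationary law and the spectral gap. They show that averaging at high temperature extracts the lowest harmonics of the loss. They require $\epsilon\lesssim1$, so they do not reach the temperatures treated by \citet{Kh}. We have not reanalyzed the online SGD phase that can follow Corollary~\ref{cor:warm}, which is separate from the main theorem. The minibatch conjecture of \citet{WDL} is also beyond this method, since the stationary law of that chain is not explicit.

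\appendix

\section{Preliminaries}
We use the following textbook facts \citep{BGL,BLM,Ver}. For a unit vector $v$, write $f_v(z)=F(z)[v]$. This is $v\cdot z$ if $\ell=1$ and $(v\cdot z)^2-1/d$ if $\ell=2$.

\paragraph{The sphere.}
The Poincar\'e inequality is $\Var_\mu(g)\le\mu(\|\nabla g\|^2)/(d-1)$. The moments $m_j=\mu(z_1^j)$ vanish for odd $j$ and satisfy $m_{j+2}=\frac{j+1}{d+j}m_j$. In particular,
\[
\mu(f_v)=0,\qquad |f_v|\le1,\qquad\|f_v\|_p\lesssim(p/d)^{\ell/2}\quad(p\ge1).
\]
Also $-\Delta_Sf_v=\ell(d+\ell-2)f_v$, so integration by parts gives $\mu(b\cdot\nabla f_v)=\ell(d+\ell-2)S[v]$. That is,
\begin{equation}\label{eq:target}
2\epsilon S=\frac{2\epsilon}{d-1}\mu(b)\quad(\ell=1),\qquad\qquad 2\epsilon S=\frac\epsilon d\,\mu(zb^\top+bz^\top)\quad(\ell=2).
\end{equation}

\paragraph{The diffusion.}
Equation \eqref{eq:sde} defines a diffusion on the sphere with generator $\mathcal L=\frac12\Delta_S+\epsilon b\cdot\nabla$. It is reversible for $\pi$, and $-\pi(g\mathcal Lg)=\frac12\pi(\|\nabla g\|^2)$. For smooth $f$, the Feynman--Kac formula says that $w_t(z)=\E[\exp\int_0^tf(\theta_s)\,ds\mid\theta_0=z]$ solves $\partial_tw=\mathcal Lw+fw$ in $L^2(\pi)$.

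\paragraph{Nets.}
There is a set $\mathcal N$ of at most $9^d$ unit vectors such that $\|A\|\le2\max_{v\in\mathcal N}|A[v]|$ for every vector or symmetric matrix $A$. So a bound on $|A[v]|$ that fails with probability $O(e^{-4d})$ for each $v$ gives a bound on $\|A\|$ that fails with probability $O(e^{-d})$.

\paragraph{Bernstein's inequality.}
Let $X_1,\dots,X_n$ be i.i.d.\ with $\E|X_1|^p\le p!\,s^p\tau^{p-2}$ for all integers $p\ge2$. For each $u>0$, with probability at least $1-2e^{-u}$,
\[
\Big|\frac1n\sum_iX_i-\E X_1\Big|\lesssim s\Big(\sqrt{\frac un}+\frac{\tau u}n\Big).
\]

\paragraph{Subgaussian bounds.}
A centered average of $n$ independent $O(1)$-subgaussian variables has $L^p$ norm $O(\sqrt{p/n})$. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $Lt$ with probability at most $2e^{-t^2/2}$. The same tail bound holds for a continuous martingale started at $0$ with quadratic variation at most $L^2$.

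\section{Ergodic Concentration and Linearization}

Here the data are fixed. Put $\psi=2\epsilon(H-\mu(H))$. By hypothesis $|\psi|\lesssim1$, so $d\pi/d\mu=e^\psi/\mu(e^\psi)\asymp1$.

\begin{proof}[Proof of Lemma~\ref{lem:erg}]
This is the classical spectral-gap argument \citep{Wu,Lez}, which we give in full. Since $\Var_\pi(g)=\min_m\pi((g-m)^2)$ and $d\pi/d\mu\asymp1$, the Poincar\'e inequality passes from $\mu$ to $\pi$, as in \citet{HS}:
\[
\tfrac12\pi(\|\nabla g\|^2)\ge\gamma\Var_\pi(g)\qquad\text{with }\gamma\asymp d .
\]
Fix $v$ and let $f=\pm(f_v-\pi(f_v))$. Then $|f|\le2$ and $s^2:=\pi(f^2)\lesssim d^{-\ell}$. Put $\alpha=\frac\gamma4\sqrt{d^\ell/T}\le\frac\gamma4$, and let $w_t$ be the Feynman--Kac function of $\alpha f$.

Write $w_t=m+g$ with $m=\pi(w_t)\ge0$, and let $r=\pi(g^2)^{1/2}$. Since $\pi(f)=0$, we have $\pi(fw_t^2)\le2msr+2r^2$. Therefore
\[
\frac12\frac d{dt}\pi(w_t^2)=\alpha\pi(fw_t^2)-\frac12\pi(\|\nabla w_t\|^2)
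\le2\alpha msr-\frac\gamma2r^2\le\frac{2\alpha^2s^2}\gamma m^2\le\frac{2\alpha^2s^2}\gamma\pi(w_t^2).
\]
As $w_0=1$, it follows that
\[
\E e^{\alpha T\av f}=\mu(w_T)\lesssim\pi(w_T^2)^{1/2}\le e^{2\alpha^2s^2T/\gamma}.
\]
By Markov's inequality, with probability $1-O(e^{-4d})$,
\[
\av f\le\frac{2\alpha s^2}\gamma+\frac{4d}{\alpha T}\lesssim d^{-\ell/2}T^{-1/2}.
\]
A union bound over the net and both signs finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Write $e^\psi=1+\psi+r$, where $0\le r\lesssim\psi^2$. Since $\mu(\psi)=\mu(f_v)=0$ and $\mu(f_v\psi)=2\epsilon S[v]$,
\[
\big|\pi(f_v)-2\epsilon S[v]\big|=\frac{|\mu(f_vr)-\mu(f_v\psi)\mu(r)|}{1+\mu(r)}\lesssim\|f_v\|_2\,\|r\|_2\lesssim d^{-\ell/2}\epsilon^2V.\qedhere
\]
\end{proof}

\section{Proof of the Odd and Even Cases}

\begin{proof}[Proof of Theorems~\ref{thm:odd} and~\ref{thm:even} for $\epsilon\le1$]
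Let $N=\av F/(2\epsilon\lambda)$. We have $T\ge d^k/\epsilon^2\ge d^\ell$ and $\lambda\asymp d^{-(k+\ell)/2}$. On the event of Lemma~\ref{lem:flat}, Lemmas~\ref{lem:erg} and~\ref{lem:taylor} therefore give, with probability $1-O(e^{-d})$,
\begin{equation}\label{eq:main}
\|N-S/\lambda\|\lesssim\eta+\epsilon d^{k/2}V .
\end{equation}
Take $u=d^{1/4}$ in Lemma~\ref{lem:flat}. Since $n\ge d^{\lceil k/2\rceil}$, the factor $d^{k/2}V$ is $O(d^{-1/4})$ for odd $k$, $O(1)$ for $k=2$, and $O(d^{1/4})$ for even $k\ge4$. So the right side of \eqref{eq:main} is $O(\eta+\beta)$. By \eqref{eq:target}, this is the first bound of each theorem.

Lemma~\ref{lem:stat} now gives $\zeta:=\|N-F(\ts)\|\lesssim\delta+\eta+\beta$, with the stated modification for $k=2$. We may assume $\zeta\le1/2$, since otherwise the second bound is trivial. If $\ell=1$, the direction of $N$ is within $2\zeta$ of $\ts$. If $\ell=2$, then $v_1$ is a top eigenvector of $N+I/d=\ts(\ts)^\top+E$, where $\|E\|=\zeta$. Its eigenvalue is at least $1/2$. Applying $P_{\ts}^\perp$ to the eigenvalue equation gives $\|P_{\ts}^\perp v_1\|\le2\zeta$, so $\min_\pm\|v_1\pm\ts\|\le2\sqrt2\,\zeta$.
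\end{proof}

The remaining range, $k=1$ and $\epsilon>1$, is treated in Appendix~\ref{app:one}.

\begin{proof}[Proof of Corollary~\ref{cor:warm}]
Take $u=c/\epsilon$ in Lemma~\ref{lem:flat}. The right side of \eqref{eq:main} is then $O(\eta+\epsilon+c)$. Choosing first $c$ and then $\epsilon,\eta$ small, we get $u\ge4$ and $\|N-S/\lambda\|\le1/4$. Since $\delta\le d^{1/4}$, Lemma~\ref{lem:stat} gives $\|N\|\lesssim d^{1/4}$ and $\ts\cdot N\ge3/4-O(d^{-1/8})$.
\end{proof}

\section{Tensor PCA and Single-Index Models}

\subsection{The Loss Is Almost Constant}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
For fixed $z$, the variable $H(z)-\E H(z)$ is either $N(0,1/n)$ or a centered average of $n$ independent $O(1)$-subgaussian variables. By Jensen and Fubini,
\[
\E\|H-\E H\|_4^u\le\int\E|H(z)-\E H(z)|^u\,d\mu(z)\le(Cu/n)^{u/2}.
\]
Markov's inequality gives $\|H-\E H\|_4\lesssim\sqrt{u/n}$ with probability $1-e^{-u}$. By \eqref{eq:rho}, $|\E H(z)-a_0|\le|\ts\cdot z|^k$, which has $L^4$ norm $O(d^{-k/2})$. Hence $V\le4\|H-a_0\|_4^2\lesssim d^{-k}+u/n$.

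For the other two bounds, we show that $\sup\|\nabla H\|\lesssim1$ with probability $1-O(e^{-d})$. In tensor PCA, a union bound over a product of $\frac1{2k}$-nets gives $|\langle Z,z^{(1)}\otimes\dots\otimes z^{(k)}\rangle|\lesssim\sqrt d$ for all unit vectors $z^{(j)}$. Thus $\|\nabla H\|\lesssim1+\sqrt{d/n}$. In a single-index model with design matrix $X$, we have $\|\nabla H\|\lesssim\|X\|_{\rm op}\|y\|/n$. Both norms are $O(\sqrt n)$, by Bernstein's inequality and a net.

It follows that $g=H-\mu(H)$ is bounded by a constant. The Poincar\'e inequality for $g$ gives $\mu(g^2)\lesssim1/d$, and for $g^2$ it gives $\Var_\mu(g^2)\lesssim\mu(g^2)/d$. So $V^2=\mu(g^4)\lesssim d^{-2}$.
\end{proof}

\subsection{The Harmonic Estimator}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
\emph{The mean.} Let $q(t)=t$ if $\ell=1$, and $q(t)=(dt^2-1)/(d-1)$ if $\ell=2$. Note that $\|q(z_1)\|_2\lesssim d^{-\ell/2}$. For bounded $g$ and a unit vector $\omega$, we have the Funk--Hecke identity
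\begin{equation}\label{eq:FH}
\int g(\omega\cdot z)F(z)\,d\mu(z)=\mu\big(g(z_1)q(z_1)\big)\,F(\omega).
\end{equation}
Indeed, the left side is invariant under orthogonal maps fixing $\omega$, and is traceless if $\ell=2$. So it is a multiple of $F(\omega)$, and evaluating at $[\omega]$ identifies the multiple.

Taking $g=\rho$ and $\lambda=\mu(\rho(z_1)q(z_1))$, we obtain both
\begin{equation}\label{eq:lambda}
\E S=\lambda F(\ts)\qquad\text{and}\qquad\iint\rho(z\cdot z')f_v(z)f_v(z')\,d\mu(z)\,d\mu(z')=\lambda\,\mu(f_v^2).
\end{equation}
The integral $\mu(z_1^jq(z_1))$ equals $m_{j+1}$ if $\ell=1$ and $\frac j{j+1}m_{j+2}$ if $\ell=2$. It is nonnegative, and it vanishes for $j=0$. So \eqref{eq:rho} gives $\frac12a_km_{k+\ell}\le\lambda\le m_{k+\ell}$, that is, $\lambda\asymp d^{-(k+\ell)/2}$.

\emph{The fluctuations.} Put $s=\sqrt{\lambda d^{-\ell}}$, so that $s\sqrt{d/n}\asymp\lambda\delta$. We show that for each unit vector $v$ and $1\le u\le4d$,
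\begin{equation}\label{eq:dev}
|(S-\E S)[v]|\lesssim s\sqrt{u/n},
\end{equation}
except with probability $2e^{-u}$ and on one rare event common to all $v$. The first bound of the lemma then follows with $u=4d$ and the net. The second follows with $u=d^{1/4}$ and $v=\ts$.

In tensor PCA, \eqref{eq:lambda} shows that $S[v]$ is Gaussian with variance $\lambda\mu(f_v^2)/n\lesssim s^2/n$. This proves \eqref{eq:dev}.

In a single-index model, put $\omega_i=x_i/\|x_i\|$ and $\kappa(x)=\mu\big(\sigma(\|x\|z_1)q(z_1)\big)$. By \eqref{eq:FH},
\[
\int\sigma(z\cdot x_i)f_v(z)\,d\mu(z)=\kappa(x_i)f_v(\omega_i),
\qquad\text{so}\qquad
S[v]=\frac1n\sum_iX_i,\quad X_i=y_i\kappa(x_i)f_v(\omega_i).
\]
Square the first identity and take expectations. Since $\|x_i\|$ and $\omega_i$ are independent, \eqref{eq:lambda} gives $\E\kappa^2=\lambda$. The weight
\[
U_i=(1+|\xi_i|)\,|\kappa(x_i)|/\sqrt\lambda
\]
is thus independent of $\omega_i$, with $\E U_i^2\lesssim1$ and $|X_i|\lesssim\sqrt\lambda\,U_i|f_v(\omega_i)|$. Hence, for $\tau>0$ and integers $p\ge2$,
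\[
\E\big[|X_i|^p\mathbf 1\{U_i\le\tau\}\big]\le p!\,(Cs)^p\tau^{p-2}.
\]
We apply Bernstein's inequality to the truncated variables. If $n\Prob(U_1>\tau)\le1$, truncation moves the mean by $O(s/\sqrt n)$, by Cauchy--Schwarz. Therefore
\begin{equation}\label{eq:trunc}
|(S-\E S)[v]|\lesssim s\sqrt{u/n}\,\big(1+\tau\sqrt{d/n}\big),
\end{equation}
except with probability $2e^{-u}$ and on a common event of probability at most $n\Prob(U_1>\tau)$. If $n\Prob(U_1>\tau)>1$, this statement is vacuous.

\emph{Choice of $\tau$ for $k\ge3$.} The Lipschitz constant of $\kappa$ is at most $C\|z_1\|_2\|q(z_1)\|_2\lesssim d^{-(\ell+1)/2}$. So $\kappa/\sqrt\lambda$ has second moment $1$ and Lipschitz constant $O(d^{(k-3)/4})$. Put $t^2=n^{1/(2k)}$. By Gaussian concentration and $d\le n^{2/k}$, with probability $1-O(e^{-t^2/2})$,
\[
U_1\lesssim t^2d^{(k-3)/4}=t^2d^{(k-1)/4}/\sqrt d\le\sqrt{n/d}.
\]
With $\tau=C\sqrt{n/d}$, \eqref{eq:trunc} becomes \eqref{eq:dev}. The common event has probability $O(n\exp(-n^{1/(2k)}/2))\le e^{-d^c}$.

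\emph{Choice of $\tau$ for $k\le2$.} Here $k=\ell$, so $|\kappa|\lesssim\|q(z_1)\|_2\lesssim\sqrt\lambda$ and $U_i\lesssim1+|\xi_i|$. If $k=1$, then $|X_i|/s$ is bounded by a product of two $O(1)$-subgaussian variables. Bernstein's inequality applies with $\tau=1$ and no truncation, which gives \eqref{eq:dev}. If $k=2$, take $\tau=CR$. Then \eqref{eq:trunc} is \eqref{eq:dev} with an extra factor $1+R\delta$, and the common event has probability at most $n\Prob(|\xi|>R)$, as claimed.
\end{proof}

\section{Boundary Cases}

\subsection{The Case $k=1$ with $1<\epsilon\le d$}\label{app:one}

When $k=1$, the gradient at a typical point is already close to $a_1\ts$, so no ergodic estimate is needed.

\begin{proof}[Proof of the last assertion of Theorem~\ref{thm:odd}]
Integrating \eqref{eq:sde} gives
\[
\frac{d-1}{2\epsilon}\hat\theta-\av b=\frac1{\epsilon T}\Big(\theta_0-\theta_T+\int_0^TP_{\theta_t}^\perp dW_t\Big).
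\]
By the martingale tail bound, the net and $dT\ge1$, the right side has norm $O(\eta)$ with high probability. Put $D(z)=\|b(z)-a_1\ts\|$. It suffices to show that $\av D$ and $\mu(D)$ are $O(\beta)$.

We have $\E b(z)=\rho'(\ts\cdot z)P_z^\perp\ts$ and $\rho'(1)\lesssim1$; in a single-index model, $\rho'(1)=\E\,\sigma'(\ts\cdot x)^2$. Hence $\|\E b(z)-a_1\ts\|\lesssim|\ts\cdot z|$. For fixed $z$ and $v$, the variable $b(z)[v]$ is either Gaussian with variance at most $1/n$, or an average of $n$ independent products of two subgaussian variables. Integrating Bernstein's tail bound and summing over the net gives $\E\|b(z)-\E b(z)\|^d\le(C\delta)^d$. So for $p=\max\{\epsilon,\sqrt d\}\le d$,
\[
\big(\E\,\mu(D^p)\big)^{1/p}\lesssim\delta+\sqrt{p/d}\le\beta .
\]

Let $G$ be the high-probability event $\|H-\mu(H)\|_\infty\lesssim1$ from Lemma~\ref{lem:flat}. On $G$ we have $\mu\le e^{C\epsilon}\pi\le e^{2C\epsilon}\mu$. Since $\theta_0\sim\mu$ and $\pi$ is stationary, the law of $\theta_t$ given the data is at most $e^{2C\epsilon}\mu$ for every $t$. By Jensen's inequality,
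\[
\E\big[\mathbf 1_G\,\av D^{\,p}\big]\le e^{2Cp}\,\E\,\mu(D^p)\qquad\text{and}\qquad\E\big[\mu(D)^p\big]\le\E\,\mu(D^p).
\]
Markov's inequality now gives both bounds on $G$, except with probability $2e^{-p}$.
\end{proof}

This completes the proof of the main theorems. The rest of this appendix is not used in it.

\subsection{The Case $k=2$ with Gaussian Noise}

The obstruction is a single large label, as in spectral initialization for phase retrieval \citep{CC}.

\begin{proof}[Proof of Proposition~\ref{prop:two}]
By \eqref{eq:main}, $\|N-S/\lambda\|\lesssim1$ with high probability. The proof of Lemma~\ref{lem:stat} gives $\lambda\asymp d^{-2}$ and
\[
\frac S\lambda=\frac dn\sum_iw_iF(\omega_i),\qquad w_i=\frac{y_i\kappa(x_i)}{d\lambda},\qquad|w_i|\lesssim1+|\xi_i| .
\]
The vector $S\ts/\lambda$ has a mean of norm at most $1$. Its total variance is $O(d/n)$, since $\E\|F(\omega_i)\ts\|^2\le1/d$. So $\|N\ts\|$ is bounded in probability.

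Since $\E\kappa^2=\lambda$ and $|\kappa|\lesssim\sqrt\lambda$, we have $|\kappa|\ge\sqrt\lambda/2$ with probability bounded below. Hence $\xi\kappa(x)\ge\frac12\sqrt{\lambda\log n}$ with probability at least $n^{-1/2-o(1)}$. Let $j$ maximize $\xi_j\kappa(x_j)$. Then $w_j\gtrsim\sqrt{\log n}$ with probability tending to $1$.

The $j$th term of $(S/\lambda)[\omega_j]$ is $w_j(d-1)/n$, which tends to infinity in probability. The index $j$ depends only on the noises and the radii. Given these, the directions are independent and uniform, so the sum of the other terms has expected absolute value $O(1)$. Thus the top eigenvalue $\Lambda$ of $N$ tends to infinity, and $|v_1\cdot\ts|\le\|N\ts\|/\Lambda\to0$ in probability.
\end{proof}

\subsection{Smaller Sample Sizes}

\begin{remark}\label{rem:small}
Let $\epsilon\le1$, and assume only $n\ge d$ and $T\ge d^\ell$. Lemmas~\ref{lem:erg}--\ref{lem:flat} still apply. For even $k$ they bound the bias $\|\pi(F)-2\epsilon S\|$ by $O(\epsilon^2/d^2)$, as in the proof of \citet{WDL}. For odd $k$, their bias bound is $O(L\epsilon^2/d^2)$, where $L$ is the Lipschitz constant of $b$. It too can be read from the Gibbs measure. Stationarity gives $\pi(z)=\frac{2\epsilon}{d-1}\pi(b)$, and Cauchy--Schwarz and the Poincar\'e inequality give
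\[
|(\pi-\mu)(b\cdot v)|\le\sqrt{\Var_\mu(d\pi/d\mu)\,\Var_\mu(b\cdot v)}\lesssim L\epsilon/d .
\]
\end{remark}

\end{document}
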